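# AN ASYMPTOTICALLY OPTIMAL SAMPLE-BASED BOUND, AND WHAT DATA CAN CERTIFY ABOUT THE EMPIRICAL MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether there is a best way of bounding expectations from a sample. We consider countable, uniformly bounded classes, with no entropy or Bernstein assumption, and prove three main results. First, for a fixed class and distribution, the random coordinate projections are asymptotically close, in the normalized $\ell_1$ distance, to finite unions of product sets contained in their closures. Second, we construct one bound, computed from the coordinate projection alone, that is valid for every class, distribution and sample size. For each fixed class and distribution it is asymptotically as good as any other distribution-free bound, at all functions simultaneously, provided the competitor may be evaluated at a function with nearly the same sample values. Third, we determine the best limit of a valid bound on the expectation of approximate empirical minimizers, as the tolerance tends to zero. Their excess risk can be certified to vanish if and only if empirical and true near-minimizers asymptotically coincide. We also prove finite-sample comparisons, in which the competitor is evaluated on a resample.

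**Mathematics Subject Classification.** 62G15, 60F15, 68Q32.

**Keywords and phrases.** Error bounds; empirical minimization; coordinate projections; sample compression.

## 1. Introduction

A sample-based error bound assigns to each function in a class a number, computed from the data, that is likely to exceed its expectation. Many such bounds are known, and they are usually compared with one another on examples. Here we compare one bound with all valid bounds, on every class.

Let $F$ be a countable class of functions from $(\Omega,\mu)$ to $[0,1]$, and let $X_1,X_2,\dots$ be independent with law $\mu$. Write $\mathbb Ef$ for the expectation of $f$ and $\mathbb E_nf$ for its average on $X_1,\dots,X_n$. The *coordinate projection* of $F$ is the set of vectors $(f(X_1),\dots,f(X_n))$, $f\in F$. Empirical entropies and local Rademacher averages [3, 13] are functions of this set.

Bartlett and Mendelson [5] bounded the expectation of the empirical minimizer by a fixed point $r_n^*$, above which true and empirical means are comparable, and showed that this structural bound can be loose. Bartlett, Mendelson and Philips [6] asked whether data can give more. They constructed two classes with identical coordinate projections, on which the empirical minimizer has expectation $O(1/n)$ and $\Omega(1)$ respectively. Thus no estimate based on projections is always sharp. Later impossibility results concern particular distributions and algorithms [4, 14], or worst cases in overparameterized problems [10]. They do not identify what can be certified for a *given* class and distribution, or whether a single procedure certifies it.

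Our first result describes what a large sample sees of a class. Assign a closed set $C(x)$ of values to each point $x$. We say that $F$ *fills* the box $C$ if, on almost every finite sample, every choice of values from the sets $C(X_i)$ can be approximated by a member of $F$. Theorem 3.1 states that finitely many filled boxes account, up to a prescribed average error, for all of $F$ on all large samples.

The second result is the optimal bound. Given $f$, choose a small subset $J$ of the sample and compute

$$\sup\{\text{average of } g \text{ off } J:\ g\in F,\ g\text{ is close to } f \text{ on } J\}.$$

Add a penalty for describing $J$ and the values on it, and minimize over $J$. The resulting bound $B_n(f)$ is valid for every $F$, $\mu$ and $n$. Now let $U_n$ be any bound that is valid for $F$ under all distributions; it may be designed with complete knowledge of $F$. Theorem 4.2 states that for fixed $F$, $\mu$ and $\varepsilon>0$, with limiting probability at least the confidence level of $U_n$,

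$$\text{for every } f\in F \text{ there is } g\in F \text{ with }\quad \mathbb E_n|f-g|\le\varepsilon,\qquad B_n(f)\le U_n(g)+\varepsilon. \tag{1.1}$$

The third result answers the question of [6] at the level of limits, which is the level at which its two classes differ. Set

$$v=\min_C\ \mathbb E\min C(X),\qquad \rho=\max\{\mathbb E\max C(X):\ \mathbb E\min C(X)=v\}, \tag{1.2}$$

where $C$ ranges over filled boxes. Our bound on the empirical minimizer is asymptotically at most $\rho$. No distribution-free bound that covers minimizers up to a fixed positive tolerance is asymptotically smaller. Moreover, $[v,\rho]$ is exactly the range of limiting expectations that arbitrarily small perturbations of the projections can produce. Finally, the excess risk of approximate minimizers can be certified to vanish exactly when a qualitative form of the structural comparison holds. Vapnik's equivalence between consistency and one-sided uniform convergence requires a strengthened notion of consistency [18, 19]. Here the strengthening is that the data must attest to it.

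These results are asymptotic, and we claim no rate. Their interest lies in classes that are not Glivenko–Cantelli, such as those of [6]. Section 6 contains comparisons that hold for every class and sample size, with the competitor evaluated on a resample. For binary classes and competitors based on sample values, a resample of size of order $\varepsilon^2n/\log n$ gives a comparison up to a factor $1+\varepsilon$ and an additive term of order $1/(\varepsilon n)$.

The closest predecessor of Theorem 3.1 is the work of Talagrand [16]. He showed that failure of the Glivenko–Cantelli property is witnessed by a set of positive measure on which almost all samples are shattered, and he identified the limiting uniform deviation. See also [17, 18]. We need a finite family of witnesses that covers every function in the class. In that respect the theorem is a measure-theoretic relative of container theorems [1, 8], although our proof uses Young measures.

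The union bound behind $B_n$ is that of sample compression [9], and its form is related to version space compression [20]. An equivalence between compression and learnability appears in [7]. Testing a distribution-free statement on the empirical measure of a larger sample is also a known device [2, 4, 15]. To our knowledge, the existence of a bound satisfying (1.1) and the characterizations of certifiability in Section 5 are new.

## 2. Definitions and preliminary results

### 2.1. Assumptions on $F$

Throughout, $\Omega$ is a standard Borel space and $F$ is a nonempty countable class of Borel functions with values in $[0,1]$. Any uniformly bounded class can be brought into this range by an affine map. For $x\in\Omega^k$, let

$$V_F(x)=\overline{\{(f(x_1),\dots,f(x_k)):f\in F\}}.$$

We write $\mathbb E_Jf$ for the average of $f(X_i)$ over $i\in J$, and $\mathbb E_n'f$ for the average over $n<i\le 2n$.

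### 2.2. Valid bounds

**Definition 2.1.** A *bound* for $F$ is a family of Borel functions $U_n(f;\cdot):\Omega^n\to\mathbb R$, indexed by $n\ge1$ and $f\in F$. It is *$\delta$-valid* if, for every $n$ and every distribution on $\Omega$,

$$\Pr\big(\mathbb Ef\le U_n(f;X_1,\dots,X_n)\text{ for all }f\in F\big)\ge1-\delta .$$

It is *value-based* if $U_n(f;x)=U_n(g;x)$ whenever $f$ and $g$ agree on $x_1,\dots,x_n$.

We usually write $U_n(f)$. A statistic that bounds the expectation of only some functions, such as empirical minimizers, fits this definition once all other functions are assigned the value $1$.

### 2.3. Boxes

**Definition 2.2.** A *box* is a map $C$ from $\Omega$ to the nonempty closed subsets of $[0,1]$ such that $x\mapsto\operatorname{dist}(t,C(x))$ is Borel for every $t$. It is *filled* if, for every $k$,

$$C(x_1)\times\dots\times C(x_k)\subset V_F(x)\qquad\text{for }\mu^k\text{-almost every }x.$$

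Set

$$\operatorname{bot}(C)=\mathbb E\min C(X),\qquad \operatorname{top}(C)=\mathbb E\max C(X),$$

and let $d(f,C)$ be the function $x\mapsto\operatorname{dist}(f(x),C(x))$.

Each $f\in F$ gives the filled box $\{f(x)\}$. The two classes in Section 5 of [6], in their original scale, both fill the constant box $\{-1,0,1\}$.

For the compactness arguments we embed $\Omega$ as a Borel subset of $[0,1]$ and extend the functions by zero, so that we may take $\Omega=[0,1]$. Let $\mathcal Y$ be the set of probability measures on $[0,1]^2$ whose first marginal is $\mu$. It is weakly compact. A *test function of order $k$* is a bounded function $\varphi(x,t)$ on $[0,1]^k\times[0,1]^k$ that is Borel in $x$ and continuous in $t$.

**Lemma 2.3.** *For every test function $\varphi$ and every integer $r\ge1$ there is a jointly continuous $\psi_r$ such that*

$$e_r(x)=\sup_t|\varphi(x,t)-\psi_r(x,t)|$$

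*satisfies $\int e_r\,d\mu^k\le1/r$. In particular, $\nu\mapsto\int\varphi\,d\nu^k$ is continuous on $\mathcal Y$.*

*Proof.* The map $x\mapsto\varphi(x,\cdot)$ is a bounded Borel map into the separable Banach space of continuous functions on $[0,1]^k$. Continuous maps are dense in the corresponding Bochner space $L_1(\mu^k)$, which gives $\psi_r$. The continuous functionals $\nu\mapsto\int\psi_r\,d\nu^k$ converge uniformly on $\mathcal Y$, because the first marginal is fixed. □

Consider the test functions

$$\varphi_k(x,t)=\inf_{f\in F}\max_{i\le k}|t_i-f(x_i)|,$$

which vanish exactly when $t\in V_F(x)$, and put

$$\mathcal Y_F=\Big\{\nu\in\mathcal Y:\ \int\varphi_k\,d\nu^k=0\text{ for every }k\Big\}.$$

Disintegrate $\nu\in\mathcal Y$ as $\mu(dx)\nu_x(dt)$, and let $C_\nu(x)$ be the support of $\nu_x$.

**Lemma 2.4.**

1. *The set $\mathcal Y_F$ is nonempty and compact, and $C_\nu$ is a filled box for every $\nu\in\mathcal Y_F$.*
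2. *If $C_l$ are filled boxes with $\operatorname{bot}(C_l)\to a$ and $\operatorname{top}(C_l)\to b$, then some filled box $C$ has $\operatorname{bot}(C)\le a$ and $\operatorname{top}(C)\ge b$.*

*Proof.* The set $\mathcal Y_F$ contains the law of $(X,f(X))$ for each $f\in F$, and it is closed by Lemma 2.3. The map $C_\nu$ is a box because $\operatorname{dist}(t,C_\nu(x))<r$ exactly when $\nu_x((t-r,t+r))>0$.

If $\nu\in\mathcal Y_F$, then for almost every $x$ the nonnegative continuous function $\varphi_k(x,\cdot)$ has integral zero with respect to $\nu_{x_1}\otimes\dots\otimes\nu_{x_k}$. It therefore vanishes on the support of this measure, which is $\prod_iC_\nu(x_i)$. This proves the first part.

For the second, let $\nu_l^-$ and $\nu_l^+$ be the laws of $(X,\min C_l(X))$ and $(X,\max C_l(X))$. Since $C_l$ is filled, their average belongs to $\mathcal Y_F$. Along a subsequence $\nu_l^\pm\to\nu^\pm$, and $\nu=(\nu^-+\nu^+)/2$ belongs to $\mathcal Y_F$. Both $\nu^\pm$ are dominated by $2\nu$, so they are concentrated on $\{(x,t):t\in C_\nu(x)\}$. Hence

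$$\operatorname{bot}(C_\nu)\le\int t\,d\nu^-=a,\qquad \operatorname{top}(C_\nu)\ge\int t\,d\nu^+=b.\qquad\square$$

## 3. The shape of a random coordinate projection

By definition, the closed projection contains the product set generated by each filled box. The next theorem shows that it contains little else.

**Theorem 3.1.** *For every $F$, $\mu$ and $\varepsilon>0$ there are finitely many filled boxes $C_1,\dots,C_m$ such that almost surely, for all sufficiently large $n$,*

$$\sup_{f\in F}\ \min_{j\le m}\ \mathbb E_n\,d(f,C_j)\le\varepsilon .$$

*Proof.* For $\nu\in\mathcal Y_F$, the set

$$O_\nu=\Big\{\nu'\in\mathcal Y:\ \int\operatorname{dist}(t,C_\nu(x))\,d\nu'(x,t)<\varepsilon\Big\}$$

contains $\nu$ and is open by Lemma 2.3. Finitely many of these sets cover $\mathcal Y_F$. Let $C_1,\dots,C_m$ be the corresponding boxes, and set $d_j(x,t)=\operatorname{dist}(t,C_j(x))$.

Apply Lemma 2.3 to each of the countably many test functions

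$$d_1,\dots,d_m,\ \varphi_1,\varphi_2,\dots \tag{3.1}$$

Almost surely, the empirical measures of $(X_i)$ converge weakly to $\mu$ and, by Theorem A.2, the $U$-statistics of all the resulting functions $e_r$ converge to their means. Fix a realization with these properties.

Suppose that there are $n_l\to\infty$ and $f_l\in F$ with $\mathbb E_{n_l}d(f_l,C_j)>\varepsilon$ for all $j$. Let $\nu_l$ be the empirical measure of the points $(X_i,f_l(X_i))$, $i\le n_l$. Passing to a subsequence, we may assume that $\nu_l$ converges weakly. Its limit $\nu$ belongs to $\mathcal Y$.

For a test function $\varphi$ of order $k$, let $A_l(\varphi)$ be its average over the $k$-tuples of these points with distinct indices. If $\psi$ is jointly continuous, then

$$A_l(\psi)=\int\psi\,d\nu_l^k+O(1/n_l)\longrightarrow\int\psi\,d\nu^k.$$

If $\varphi$ is in the list (3.1), then $|A_l(\varphi)-A_l(\psi_r)|$ is at most the $U$-statistic of $e_r$, which does not depend on $f_l$. Thus

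$$\limsup_l\Big|A_l(\varphi)-\int\varphi\,d\nu^k\Big|\le 2/r$$

for every $r$, and so $A_l(\varphi)\to\int\varphi\,d\nu^k$.

Since $f_l\in F$, we have $A_l(\varphi_k)=0$ for all $k\le n_l$. Hence $\nu\in\mathcal Y_F$. On the other hand, $\int d_j\,d\nu\ge\varepsilon$ for all $j$, contrary to the choice of the cover. □

## 4. An optimal sample-based bound

Fix $0<\delta<1$. For $f\in F$, a proper subset $J$ of $\{1,\dots,n\}$ and an integer $q\ge1$, define

$$N(f,J,q)=\{g\in F:\ |g(X_i)-f(X_i)|<1/q\text{ for all }i\in J\}.$$

For $0\le k<n$, set

$$p_n(k,q)=\left(\frac{\log\binom nk+k\log(q+1)+\log\big(nq(q+1)/\delta\big)}{2(n-k)}\right)^{1/2}.$$

Our bound is

$$B_n(f)=\inf_{J,q}\Big[\sup_{g\in N(f,J,q)}\mathbb E_{J^c}g+p_n(|J|,q)\Big]. \tag{4.1}$$

It depends only on $\delta$, the set $V_F(X_1,\dots,X_n)$ and the sample values of $f$. We make no claim about the cost of computing it.

**Theorem 4.1.** *For every $F$, the bound $B_n$ is $\delta$-valid.*

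**Theorem 4.2.** *Fix $F$, $\mu$, $\delta$ and $\varepsilon>0$, and let $U_n$ be any $\delta'$-valid bound for $F$. With probability at least $1-\delta'-o(1)$ as $n\to\infty$, for every $f\in F$ there is $g\in F$ such that*

$$\mathbb E_n|f-g|\le\varepsilon\qquad\text{and}\qquad B_n(f)\le U_n(g)+\varepsilon .$$

*The term $o(1)$ does not depend on $U_n$.*

In particular, if $|U_n(f)-U_n(g)|\le L\,\mathbb E_n|f-g|$, then on this event $B_n(f)\le U_n(f)+(L+1)\varepsilon$ for all $f$. This covers every valid bound that consists of a constant multiple of $\mathbb E_nf$ and a complexity term for the class. In general the passage to $g$ is needed: a competitor can single out one function in advance and apply Hoeffding's inequality to it, even if other functions with the same sample values have large expectations.

*Proof of Theorem 4.1.* Fix $J$ of size $k$, an integer $q$ and $a\in\{0,\dots,q\}^J$. Condition on $(X_i)_{i\in J}$. The class

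$$G=\{g\in F:\ \lfloor qg(X_i)\rfloor=a_i\text{ for all }i\in J\}$$

is then fixed. If it is nonempty, apply Hoeffding's inequality to a single $g\in G$, and let $\mathbb Eg$ increase to its supremum over $G$. This gives

$$\Pr\Big(\sup_{g\in G}\mathbb Eg>\sup_{g\in G}\mathbb E_{J^c}g+p_n(k,q)\Big)\le\frac{\delta}{nq(q+1)\binom nk(q+1)^k}.$$

The sum of the right-hand sides over $a$, $J$, $k$ and $q$ is $\delta$. Finally, for each $J$ and $q$, every $f$ belongs to one of the classes $G$, and that class is contained in $N(f,J,q)$. □

Theorem 4.2 follows from two lemmas. The first bounds $B_n(f)$ by the top of a box near $f$. The second shows that every valid bound must reach the top of that box.

**Lemma 4.3.** *For every $0<\varepsilon<1$ there are filled boxes $C_1,\dots,C_m$ for which the following holds almost surely, for all sufficiently large $n$. For every $f\in F$ there is $j\le m$ with*

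$$\mathbb E_nd(f,C_j)\le\varepsilon,\qquad B_n(f)\le\operatorname{top}(C_j)+\varepsilon .$$

*Proof.* Put $\alpha=\varepsilon/4$ and $q=\lceil1/\alpha\rceil$. For $0<\gamma<1$ and $k=\lceil\gamma n\rceil$,

$$\limsup_n p_n(k,q)^2\le\frac{\gamma\log(e(q+1)/\gamma)}{2(1-\gamma)}.$$

Choose $\gamma<\alpha$ so that this is less than $\alpha^2$. Then take the boxes given by Theorem 3.1 with accuracy $\gamma\alpha$. Let $n$ be large enough that the conclusion of that theorem holds, and that

$$p_n(k,q)\le\alpha,\quad k/n\le\alpha,\quad m<4k\alpha^2,\quad \mathbb E_n\max C_j\le\operatorname{top}(C_j)+\alpha\ \text{ for all }j .$$

Fix $f$. If $J$ is a uniformly random subset of size $k$, then $\mathbb E_Jd(f,C_j)$ has mean $\mathbb E_nd(f,C_j)$ and variance at most $1/(4k)$. By Chebyshev's inequality and the union bound, some $J$ satisfies

$$\mathbb E_nd(f,C_j)\le\mathbb E_Jd(f,C_j)+\alpha\qquad\text{for all }j. \tag{4.2}$$

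Let $g\in N(f,J,q)$, and choose $j$ with $\mathbb E_nd(g,C_j)\le\gamma\alpha$. Since $k\ge\gamma n$, we have $\mathbb E_Jd(g,C_j)\le\alpha$. Hence $\mathbb E_Jd(f,C_j)\le2\alpha$, and (4.2) gives $\mathbb E_nd(f,C_j)\le3\alpha$. Moreover,

$$\mathbb E_{J^c}g\le\mathbb E_ng+\frac kn\le\mathbb E_n\max C_j+\gamma\alpha+\alpha\le\operatorname{top}(C_j)+3\alpha .$$

Among the boxes with $\mathbb E_nd(f,C_j)\le3\alpha$, take one with the largest top. Such a box exists because $f\in N(f,J,q)$. By (4.1), it satisfies $B_n(f)\le\operatorname{top}(C_j)+4\alpha$. □

**Lemma 4.4.** *Let $U_n$ be $\delta'$-valid for $F$, let $C_1,\dots,C_m$ be filled boxes, and let $\eta>0$. For every $n$, the following holds with probability at least $1-\delta'$. For all $f\in F$ and $j\le m$ there is $g\in F$ such that*

$$|g-f|\le d(f,C_j)+\eta\ \text{ at }X_1,\dots,X_n,\qquad U_n(g)\ge\operatorname{top}(C_j)-3\eta .$$

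*Proof.* Let $A\subset\Omega^n$ be the Borel set of samples with this property. Draw $Z_1,\dots,Z_M$ independently from $\mu$, and let $\mu_M$ be their empirical measure. Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,M\}$, and put $X^*=(Z_{i_1},\dots,Z_{i_n})$.

Given $Z$, the sample $X^*$ has law $\mu_M^n$. By validity, with probability at least $1-\delta'$,

$$\int g\,d\mu_M\le U_n(g;X^*)\qquad\text{for all }g\in F. \tag{4.3}$$

With probability tending to one as $M\to\infty$, we also have, for every $j$,

$$\int\max C_j\,d\mu_M\ge\operatorname{top}(C_j)-\eta,\qquad \prod_{l\le M}C_j(Z_l)\subset V_F(Z). \tag{4.4}$$

Assume (4.3) and (4.4), let $M\ge n/\eta$, and fix $f$ and $j$. If the index $l$ was drawn, let $t_l$ be a point of $C_j(Z_l)$ nearest to $f(Z_l)$. Otherwise let $t_l=\max C_j(Z_l)$. There is $g\in F$ with $|g(Z_l)-t_l|\le\eta$ for all $l$. It is as close to $f$ on $X^*$ as required, and

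$$U_n(g;X^*)\ge\int g\,d\mu_M\ge\int\max C_j\,d\mu_M-\frac nM-\eta\ge\operatorname{top}(C_j)-3\eta .$$

Thus $\liminf_M\Pr(X^*\in A)\ge1-\delta'$.

The drawn indices are distinct with probability at least $1-n^2/M$, and conditionally on that event $X^*$ has law $\mu^n$. Letting $M\to\infty$ gives $\mu^n(A)\ge1-\delta'$. □

*Proof of Theorem 4.2.* We may assume $\varepsilon<1$. Apply Lemma 4.3 with $\varepsilon/4$, and apply Lemma 4.4 to the resulting boxes with $\eta=\varepsilon/4$. Given $f$, take $j$ from the first lemma and $g$ from the second. Then $\mathbb E_n|f-g|\le\varepsilon/2$ and

$$B_n(f)\le\operatorname{top}(C_j)+\varepsilon/4\le U_n(g)+\varepsilon.\qquad\square$$

**Remark 4.5.** The proof of Lemma 4.4 uses validity only under $\mu_M$. It is enough that $U_n$ be valid on a set of distributions that contains $\mu_M$ with probability tending to one.

## 5. What the data reveal about the empirical minimizer

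Call $f\in F$ a *$\tau$-minimizer* if $\mathbb E_nf\le\inf_{g\in F}\mathbb E_ng+\tau$. With $C$ ranging over filled boxes, define

$$v=\min_C\operatorname{bot}(C),\qquad \rho(\tau)=\max\{\operatorname{top}(C):\ \operatorname{bot}(C)\le v+\tau\},\qquad\rho=\rho(0).$$

By Lemma 2.4(2), these extrema are attained, and the nondecreasing function $\rho(\cdot)$ is right-continuous on $[0,\infty)$. Also $v\le\inf_F\mathbb Ef$, because each $f$ gives a filled box.

**Lemma 5.1.** *Almost surely, the following hold.*

1. *Whenever $n_l\to\infty$, $f_l\in F$, $\mathbb E_{n_l}f_l\to a$ and $\mathbb E'_{n_l}f_l\to b$, we have*
$$\min\{a,b\}\ge v,\qquad\max\{a,b\}\le\rho\big(\min\{a,b\}-v\big).$$
2. *$\inf_F\mathbb E_nf\to v$.*

*Proof.* Take the boxes of Theorem 3.1 for each accuracy $1/s$, $s\in\mathbb N$. Work on the event where the conclusions of that theorem hold and the strong law holds for the minima and maxima of all these boxes. The strong law then holds for $\mathbb E_n'=2\mathbb E_{2n}-\mathbb E_n$ as well.

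For each $s$, some box $C^s$ satisfies $\mathbb E_{2n_l}d(f_l,C^s)\le1/s$ for infinitely many $l$. The average distance on each half of the sample is then at most $2/s$. Hence

$$\operatorname{bot}(C^s)\le\min\{a,b\}+2/s,\qquad\operatorname{top}(C^s)\ge\max\{a,b\}-2/s .$$

The first part follows from the right-continuity of $\rho(\cdot)$.

It implies $\liminf_n\inf_F\mathbb E_nf\ge v$. Conversely, if $C$ is filled and $\operatorname{bot}(C)=v$, then almost surely $\inf_F\mathbb E_nf\le\mathbb E_n\min C\to v$. □

Let $\widehat B_n(\tau)$ be the supremum of $B_n(f)$ over all $\tau$-minimizers. By Theorem 4.1, it bounds their expectations with probability at least $1-\delta$. The next theorem shows that it is asymptotically optimal at every continuity point $\tau>0$ of $\rho(\cdot)$, and that the optimal value tends to $\rho$ as $\tau\downarrow0$.

**Theorem 5.2.** *Fix $F$ and $\mu$.*

1. *If $\tau_n>0$ and $\tau_n\to\tau\ge0$, then $\limsup_n\widehat B_n(\tau_n)\le\rho(\tau)$ almost surely.*
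2. *Let $\tau>0$. Suppose that, for every $n$ and under every distribution, the statistic $W_n$ bounds the expectations of all $\tau$-minimizers with probability at least $1-\delta'$. Then, for all $0\le\sigma<\tau$ and $\varepsilon>0$,*
$$\liminf_n\Pr\big(W_n\ge\rho(\sigma)-\varepsilon\big)\ge1-\delta'.$$

*Proof.* Apply Lemma 4.3 to a $\tau_n$-minimizer $f$. The box it provides satisfies $\mathbb E_n\min C_j\le\mathbb E_nf+\varepsilon$. There are finitely many boxes, so for large $n$ this implies $\operatorname{bot}(C_j)\le v+\tau+2\varepsilon$. Thus $\widehat B_n(\tau_n)\le\rho(\tau+2\varepsilon)+\varepsilon$ for large $n$, and we let $\varepsilon\downarrow0$.

For the second part, let $U_n$ equal $W_n$ on $\tau$-minimizers and $1$ elsewhere. Choose a filled box with $\operatorname{bot}(C)\le v+\sigma$ and $\operatorname{top}(C)=\rho(\sigma)$, and let $0<3\eta<\min\{\varepsilon,\tau-\sigma\}$.

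Almost surely, some $f\in F$ is within $\eta$ of $\min C$ on the sample. With probability at least $1-\delta'$, Lemma 4.4 then gives a function $g$ that is within $3\eta$ of $\min C$ on the sample and has $U_n(g)\ge\rho(\sigma)-3\eta$. By Lemma 5.1(2) and the law of large numbers, with probability tending to one every function this close to $\min C$ is a $\tau$-minimizer. In that case $U_n(g)=W_n$. □

**Remark 5.3.** The optimal bound can be far below $r_n^*$. In its original scale, the class in Section 3 of [6] is generated by nonnegative functions and by finite classes $G^k$, $k\ge5$. Each member of $G^k$ equals $-1$ on a set of measure $1/(2k+2)$, and lies in $[0,2/k]$ elsewhere. Empirical minimizers equal $-1$ on the whole sample, and $r_n^*=1/4$.

Apply (4.1), after rescaling, to this countable generating class, with $q=2$ and $J=\{1,\dots,\lceil\sqrt n\rceil\}$. The neighbors of a minimizer are negative on $J$. Almost surely, they therefore lie in classes $G^k$ whose smallest index tends to infinity. The penalty tends to zero, so the data certify that the expectation of the minimizer tends to zero.

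Next we extend the construction in Section 5 of [6] to every class. Say that a uniformly bounded class $F'$ of Borel functions, not necessarily countable, is *$\eta$-close* to $F$ if almost surely, for every $n$, the sets $V_{F'}(X_1,\dots,X_n)$ and $V_F(X_1,\dots,X_n)$ are within Hausdorff distance $\eta$ in the maximum norm.

**Theorem 5.4.** *Fix $F$ and $\mu$.*

1. *Let $F'$ be $\eta$-close to $F$. Let $\hat f_n\in F'$ depend measurably on $X_1,\dots,X_n$, with $\mathbb E_n\hat f_n-\inf_{F'}\mathbb E_nf\to0$ almost surely. Then almost surely all limit points of $\mathbb E\hat f_n$ lie in $[v-\eta,\ \rho(2\eta)+\eta]$.*
2. *For every $r\in[v,\rho]$ there is a class $H$ of functions with expectation $r$ such that $F^\eta=F\cup(H-\eta)$ is $\eta$-close to $F$ for every $\eta\ge0$, and $\min_H\mathbb E_nh\to v$ almost surely. If $\eta>0$, then almost surely, for all large $n$, exact empirical minimizers over $F^\eta$ exist and all have expectation $r-\eta$.*

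*Proof.* Choose $g_n\in F$ within $\eta+1/n$ of $\hat f_n$ at $X_1,\dots,X_{2n}$. Then $\limsup_n\mathbb E_ng_n\le v+2\eta$. By Lemma 5.1, the limit points of $\mathbb E_n'g_n$ lie in $[v,\rho(2\eta)]$. By (A.1), $|\mathbb E'_ng_n-\mathbb E\hat f_n|\le\eta+o(1)$. This proves the first part.

For the second, take a filled box with $\operatorname{bot}(C)=v$ and $\operatorname{top}(C)=\rho$. If $x$ is an atom of $\mu$, then $C(x)\times C(x)$ is contained in $V_F(x,x)$, which lies on the diagonal. So $C(x)$ is a singleton. The measure $(\max C-\min C)\,d\mu$ therefore has no atoms, and some Borel set $A$ has mass $r-v$ under it.

Let $w$ equal $\max C$ on $A$ and $\min C$ elsewhere, so that $\mathbb Ew=r$. Let $H$ consist of the functions obtained by replacing $w$ with $\min C$ on a finite set. Each equals $w$ almost everywhere and takes its values in $C$. Hence the projections of $H$ are almost surely contained in the closed projections of $F$, and $F^\eta$ is $\eta$-close to $F$.

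Finally, $\min_H\mathbb E_nh=\mathbb E_n\min C\to v$. If $\eta>0$, Lemma 5.1(2) shows that the minimum over $H-\eta$ is eventually strictly below the infimum over $F$. □

The Bernstein condition of [6], $\mathbb Ef^2\le B(\mathbb Ef)^\beta$, does not remove this obstruction. If the class satisfies it in its original scale and $r>\eta$ in that scale, then $F^\eta$ satisfies it with the same $\beta$ and a possibly larger $B$. Indeed, the added functions are bounded and have a common positive expectation.

We turn to the excess risk, for which the smallest expectation in the class must also be estimated. Write

$$\mathcal E(f)=\mathbb Ef-\inf_F\mathbb Eg,\qquad\mathcal E_n(f)=\mathbb E_nf-\inf_F\mathbb E_ng .$$

**Theorem 5.5.** *For every $F$ and $\mu$, the following are equivalent.*

(a) *For every $\varepsilon>0$ there are $\tau>0$ and statistics $W_n$ with two properties. For every $n$ and under every distribution, with probability at least $3/4$, all $\tau$-minimizers satisfy $\mathcal E(f)\le W_n$. Under $\mu$, $\Pr(W_n\le\varepsilon)\to1$.*

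(b) *$\rho=v$.*

(c) *For every $\varepsilon>0$ there is $\tau>0$ such that almost surely, for all large $n$ and all $f\in F$,*

$$\mathcal E_n(f)\le\tau\ \Rightarrow\ \mathcal E(f)\le\varepsilon,\qquad\mathcal E(f)\le\tau\ \Rightarrow\ \mathcal E_n(f)\le\varepsilon .$$

*Proof.* (b)⇒(a). Take $\delta=1/8$ and

$$W_n=\widehat B_n(\tau)-\inf_F\mathbb E_ng+\sqrt{\log 8/(2n)}.$$

This statistic is valid by Theorem 4.1 and by Hoeffding's inequality for functions whose expectations decrease to the infimum. Almost surely $\limsup_nW_n\le\rho(\tau)-v$, which is less than $\varepsilon$ for small $\tau$.

(a)⇒(b). For $\eta>0$, the statistic $W_n+v+\eta$ bounds the expectations of $\tau$-minimizers, with probability at least $3/4$, under every distribution whose infimal expectation is at most $v+\eta$. By Lemma 5.1(2), $\mu_M$ is such a distribution with probability tending to one. By Remark 4.5, the proof of Theorem 5.2(2) applies, and

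$$W_n+v+\eta\ge\rho-\eta$$

with probability at least $3/4-o(1)$. Hence $\rho-v\le\varepsilon+2\eta$, where $\varepsilon$ and $\eta$ are arbitrary.

(b)⇒(c). Choose $\tau>0$ with $\rho(\tau)<v+\varepsilon$. Let $f_n$ be a $\tau$-minimizer whose expectation is within $1/n$ of the largest possible. It can be chosen measurably because $F$ is countable. By (A.1) and Lemma 5.1, $\limsup_n\mathbb Ef_n\le\rho(\tau)$. Since $\inf_F\mathbb Eg\ge v$, the first implication follows. Letting $\tau\downarrow0$ in this argument also shows that $\inf_F\mathbb Eg=v$.

Now let $f_n$ maximize $\mathbb E_nf$, up to $1/n$, among the functions with $\mathbb Ef\le v+\tau$. By (A.1), $\limsup_n\mathbb E'_nf_n\le v+\tau$. Lemma 5.1 gives $\limsup_n\mathbb E_nf_n\le\rho(\tau)$, and the second implication follows.

(c)⇒(b). Take a filled box with $\operatorname{bot}(C)=v$ and $\operatorname{top}(C)=\rho$. Choose $g_n\in F$ within $1/n$ of $\min C$ at $X_1,\dots,X_n$, and within $1/n$ of $\max C$ at $X_{n+1},\dots,X_{2n}$. Then $\mathcal E_n(g_n)\to0$. The first implication in (c) gives $\mathcal E(g_n)\to0$, and the second then gives $\mathcal E_{2n}(g_n)\to0$. But $\mathcal E_{2n}(g_n)\to(\rho-v)/2$. □

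In particular, if the minimal empirical mean has a limit strictly below the infimal expectation, then (a) fails, however well the empirical minimizer performs.

## 6. Comparisons at a fixed sample size

The results of this section hold for every $n$, so $F$ and $\mu$ may depend on $n$. Let $I=(i_1,\dots,i_k)$ be uniform on $\{1,\dots,n\}^k$ and independent of the data, and put $X_I=(X_{i_1},\dots,X_{i_k})$. We write $\operatorname{med}_I$ for the smallest median with respect to $I$, with the data held fixed.

If $U$ is $1/4$-valid for $F$, then validity under the empirical measure gives, for every sample,

$$\Pr\nolimits_I\big(\mathbb E_ng\le U_k(g;X_I)\text{ for all }g\in F\big)\ge3/4. \tag{6.1}$$

**Theorem 6.1.** *Let $U$ be $1/4$-valid for $F$. Let $U_k^q(f;x)$ be the supremum of $U_k(g;x)$ over all $g\in F$ with $|g-f|<1/q$ on $x$. For every sample, $f\in F$, $q\ge1$ and $1\le k\le n/2$,*

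$$B_n(f)\le\operatorname{med}_IU^q_k(f;X_I)+\frac kn+p_n(k,q).$$

*Proof.* Some $I$ satisfies the event in (6.1) and makes $U_k^q(f;X_I)$ at most its median. Use the set $J$ of its entries in (4.1). We have $\mathbb E_{J^c}g\le\mathbb E_ng+k/n$ and $p_n(|J|,q)\le p_n(k,q)$, which gives the claim. □

For fixed $q$ and $\delta$, the remainder tends to zero whenever $k=o(n)$.

For classification losses, a variant of the bound gives a multiplicative comparison, and so retains fast rates. Let $F$ be $\{0,1\}$-valued, and define

$$D_I(f)=\max\{\mathbb E_ng:\ g\in F,\ g=f\text{ on }X_I\},$$

$$D_k(f)=\min\{t:\ \Pr\nolimits_I(D_I(f)\le t)\ge1/4\}.$$

**Theorem 6.2.** *Let $F$ be $\{0,1\}$-valued, let $0<\varepsilon\le1$, and suppose that $k\ge1$ satisfies $k\log(2k)\le\varepsilon^2n/256$.*

1. *For every $\mu$, with probability at least $1-\delta$, all $f\in F$ satisfy*
$$\mathbb Ef\le(1+\varepsilon)D_k(f)+\frac{7\log(32/\delta)}{\varepsilon n}.$$
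2. *If $U$ is value-based and $1/4$-valid for $F$, then for every sample and every $f\in F$,*
$$D_k(f)\le\operatorname{med}_IU_k(f;X_I).$$

*Proof.* On the event in (6.1), $D_I(f)\le U_k(f;X_I)$. The right-hand side is at most its median with probability at least $1/2$. Both events hold with probability at least $1/4$, which proves the second part.

For the first, put $\lambda=\varepsilon/4$ and $x_s=s\log(2k)+\log(32/\delta)$. Fix $I$ and condition on $X_I$. For each pattern in $\{0,1\}^k$ with $s$ ones, consider the functions that have this pattern on $X_I$. Apply Theorem A.1(2), with $x=x_s$, to one such function and the observations whose indices are not in $I$. Then let its expectation increase to the supremum for that pattern.

There are at most $k^s$ patterns with $s$ ones, and $\sum_sk^se^{-x_s}\le\delta/16$. Thus, with probability at least $1-\delta/16$, every $f$ satisfies

$$\mathbb Ef\le(1+\lambda)\frac n{n-k}\Big(D_I(f)+\frac{x_{s_I(f)}}{\lambda n}\Big),\qquad s_I(f)=\sum_{l\le k}f(X_{i_l}). \tag{6.2}$$

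By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over the sample, this statement holds for a proportion at least $15/16$ of the sequences $I$.

Fix such a sample and any $f$. The mean of $s_I(f)$ is $k\mathbb E_nf$, and $\mathbb E_nf\le D_k(f)$. Hence $s_I(f)\le16kD_k(f)$ with probability at least $15/16$. Since $1/4>2/16$, some $I$ satisfies this inequality, (6.2) and $D_I(f)\le D_k(f)$.

The assumption on $k$ gives $16k\log(2k)\le\lambda^2n$ and $n/(n-k)\le1+\lambda$. Therefore

$$\mathbb Ef\le(1+\lambda)^3D_k(f)+\frac{(1+\lambda)^2\log(32/\delta)}{\lambda n}.$$

It remains to note that $(1+\lambda)^3\le1+\varepsilon$ and $(1+\lambda)^2/\lambda\le7/\varepsilon$. □

## A. Additional material

We use the following standard inequalities; see [12].

**Theorem A.1.** *Let $S$ be the sum of $N$ independent $[0,1]$-valued random variables with common mean $a$, and let $t,x,\lambda>0$.*

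1. *Each of $\Pr(S/N-a\ge t)$ and $\Pr(a-S/N\ge t)$ is at most $e^{-2Nt^2}$.*
2. *$\Pr\big(Na>(1+\lambda)(S+x/\lambda)\big)\le e^{-x}$.*

The second part follows from Markov's inequality, the estimate $\mathbb Ee^{-\lambda S}\le\exp(-Na(1-e^{-\lambda}))$, and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

Suppose that uniformly bounded functions $f_n$ depend measurably on $X_1,\dots,X_n$. Applying the first part conditionally, and then the Borel–Cantelli lemma, gives

$$\mathbb E_n'f_n-\mathbb Ef_n\longrightarrow0\quad\text{almost surely}. \tag{A.1}$$

The last tool is the strong law for $U$-statistics [11].

**Theorem A.2.** *If $e$ is a bounded Borel function on $\Omega^k$, then the average of $e(X_{i_1},\dots,X_{i_k})$ over all $k$-tuples of distinct indices in $\{1,\dots,n\}$ converges almost surely to $\int e\,d\mu^k$.*
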